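# Robustness of Graph Neural Networks to Edge Mismatch is Limited by Isoperimetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) on graphs sampled from a manifold keep their accuracy when the manifold is slightly deformed. Wang, Cerviño and Ribeiro bound the cost of a deformation linearly in its size, and they test this bound by removing edges. However, an arbitrary set of removed edges need not come from a small deformation. In this paper, we determine how far linear robustness extends. For $\epsilon$-graphs on a manifold of dimension $d\ge2$, the largest generalization gap caused by deleting a fraction $p$ of the edges has exact order
$$\omega(p)=\min\big\{1,\ p+(p/\epsilon)^{d/(d-1)}\big\}.$$
Linear robustness therefore ends at $p\asymp\epsilon^d$, and the gap is of order one at $p\asymp\epsilon$. Once the budget suffices to isolate a few nodes, no algorithm has a smaller worst-case error, so the unmodified GNN is minimax optimal. If edges may also be inserted, the gap of the GNN rises to order $\min\{1,p/\epsilon^2\}$, while the minimax error remains of order $\omega(p)$. We also find the exact cost of replacing the uniform Jacobian bound on a manifold mismatch by a bound on its mean.

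## 1 Introduction

Graph neural networks (GNNs) are often evaluated on a graph that differs from the one used in training. When graphs are sampled from a manifold, this difference can be modeled by a deformation $\tau$. Wang, Cerviño and Ribeiro [1] assume that the displacement and the Jacobian distortion of $\tau$ are at most $\gamma$ at every point. Their generalization bound is a sampling error plus a term linear in $\gamma$.

That work interprets manifold mismatch as a perturbation of the edges. Its experiments train on a graph, remove a percentage of the edges at random, and record the change in accuracy. This suggests a stronger theorem, in which the mismatch is measured only by the fraction $p$ of altered edges. Such a theorem would also cover local failures and adversarial attacks.

We show that the linear bound fails in this generality, and we identify the bound that replaces it. Cutting a geodesic ball of radius $r\ge\epsilon$ out of an $\epsilon$-graph takes a fraction of order $\epsilon r^{d-1}$ of the edges. It corrupts the predictions on a fraction of order $r^d$ of the nodes. Up to constants, no pattern of deletions does more harm than this, and no algorithm can avoid this much harm.

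The upper bound does not follow from stability in operator norm, since isolating one node already changes the Laplacian by order $\epsilon^{-2}$. A first-order estimate that uses the smoothness of diffused signals gives $p/\epsilon$, which is still too large. We use instead an extension lemma. It says that a signal of low energy on the damaged graph agrees, outside a small set of nodes, with a signal of low energy on the original graph.

This paper makes four contributions.

1. We bound the generalization gap of multi-layer GNNs under all edge perturbations at once. The bound separates scattered deletions, concentrated deletions and insertions.
2. We prove matching lower bounds on every manifold, using a filter, input, target and loss that are admissible in [1].
3. We prove that $\omega(p)$ is the minimax error among all algorithms, with or without insertions.
4. We construct smooth manifold mismatches whose displacement and mean Jacobian distortion tend to zero while the gap stays of order one.

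## 2 Related Works

### 2.1 Generalization of GNNs on Manifolds

In-distribution generalization on sampled graphs is studied in [2, 3]. The authors in [1] treat mismatch by combining [2] with the deformation stability of [4]. Perturbations of the metric or of the sampled points are considered in [5, 6, 7]. The authors in [8] show that arbitrary displacements of size $\delta$ move the low eigenvalues by $O(\delta/\epsilon)$. Like us, they use the regularity theorem of [9]. These works require the geometry to change little everywhere, whereas we allow it to be destroyed locally.

### 2.2 Stability of GNNs to Edge Perturbations

The bounds in [10, 11] control filters in operator norm, and [12] treats independent link failures. For random geometric graphs, the authors in [13] study contamination by random edges, and those in [14] study connectivity under a deletion budget at each node. We know of no earlier matching bounds for geometric GNNs under a global edge budget.

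### 2.3 Cracks and Robust Estimation

The comparison of crack area $r^{d-1}$ with released energy $r^d$ goes back to Griffith [15]. Our extension lemma is a graph counterpart of results on functions with a small jump set [16, 17, 18], and its use of quantiles follows [16]. We prove it directly, by a Whitney-type covering. Our repair of inserted edges applies the minimum distance principle [19] and the notion of resilience [20].

## 3 Neural Networks on Manifolds

Let $\mathcal M\subset\mathbb R^{\mathsf M}$ be a smooth, compact, connected, orientable submanifold without boundary, of dimension $d\ge2$. Let $\mu$ be a probability measure on $\mathcal M$ with smooth positive density $\rho$. The weighted Laplace operator is
$$\mathcal Lf=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla f).$$
A manifold filter with $K$ taps is $\mathbf h(\mathcal L)=\sum_{n=0}^{K-1}h_ne^{-n\mathcal L}$. A manifold neural network alternates banks of these filters with a pointwise activation $\sigma$.

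Positive constants $c,C$ may change between occurrences. They depend only on $\mathcal M$, $\rho$ and, in the lower bounds, the fixed input function. We write $\asymp$ for equality up to such constants.

## 4 Geometric Graph Neural Networks

Sample $X_1,\dots,X_N$ independently from $\mu$. The graph $\mathbf G$ has edge set $E=\{ij:\|X_i-X_j\|\le\epsilon\}$. Throughout,
$$C_0(\log N/N)^{1/(d+4)}\le\epsilon\le\epsilon_0,\tag{1}$$
where the constant $C_0$ is large and $\epsilon_0$ is small. The lower end of this range is the bandwidth of [1].

Degrees are of order $k=N\epsilon^d$. Each edge has weight $w=c_d/(k\epsilon^2)$, where $c_d=(d+2)/\alpha_d$ and $\alpha_d$ is the volume of the unit ball. Any other constant, including the one printed in [1], only rescales the limit operator.

For a set $F$ of pairs of nodes, let $\mathbf L_F$ be its Laplacian with weight $w$, and put $\mathbf L=\mathbf L_E$. Signals carry the inner product $\langle u,v\rangle=\frac1N\sum_iu_iv_i$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are normalized in the same way.

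A GNN $\boldsymbol\Phi(\mathbf H,\mathbf L,\mathbf x)$ has one input feature, one output feature, and $L$ layers of arbitrary width,
$$\mathbf x_l^q=\sigma\Big(\sum_{q'}\sum_{n=0}^{K-1}h^{qq'}_{l,n}\,e^{-n\mathbf L}\mathbf x_{l-1}^{q'}\Big).$$
The coefficients $\mathbf H$ range over a set $\mathcal H$. The input and target signals are $\mathbf x_i=f(X_i)$ and $\mathbf y_i=g(X_i)$, where $|f|\le1$.

## 5 Generalization of GNNs to Edge Mismatch

### 5.1 Edge Mismatch

Put $\nu(F)=|F|/(Nk)$. With high probability $\nu(E)\asymp1$, so $\nu$ measures fractions of the edge set.

**Definition 1.** A mismatched graph $\mathbf G'$ has edge set $E'=(E\setminus D)\cup A$, where $D\subset E$ and $A\cap E=\emptyset$. Its Laplacian is $\mathbf L'=\mathbf L_{E'}$. It is a *$p$-edit* if $\nu(D)+\nu(A)\le p$, and a *$p$-deletion* if also $A=\emptyset$.

**Definition 2.** Let $\beta>0$ be the constant fixed in Appendix A.1. The *concentrated deletions* $D_*$ are the edges of $D$ with an endpoint that loses more than $\beta k$ edges. The *size* of the mismatch is
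$$\kappa=\nu(D)+\Big(\frac{\nu(D_*)}\epsilon\Big)^{\frac d{d-1}}+\Lambda(A),\qquad \Lambda(A)=\frac1{Nk}\sum_{ij\in A}\frac{\|X_i-X_j\|^2}{\epsilon^2}.$$

### 5.2 Generalization of GNNs on Node Level

**Assumption 1** (Bounded filters). For all $\mathbf H\in\mathcal H$, $l$ and $q$, we have $\sum_{q',n}|h^{qq'}_{l,n}|\le C_h$.

**Assumption 2** (Lipschitz activation). The function $\sigma$ is 1-Lipschitz and $\sigma(0)=0$.

**Assumption 3** (Lipschitz loss). The loss $\ell$ is 1-Lipschitz in its first argument.

The risk on $\mathbf G'$ and the generalization gap under mismatch are
$$R_{\mathbf G'}(\mathbf H)=\frac1N\sum_i\ell\big([\boldsymbol\Phi(\mathbf H,\mathbf L',\mathbf x)]_i,\mathbf y_i\big),\qquad GA(\mathbf G')=\sup_{\mathbf H\in\mathcal H}|R_{\mathbf G'}(\mathbf H)-R_{\mathbf G}(\mathbf H)|.$$
This gap isolates the cost of mismatch. Replacing $R_{\mathbf G}$ by the risk on the manifold, or on an independent training graph, changes it by at most the corresponding in-distribution gap. We do not study that sampling term. Write $C_{\mathcal H}$ for a constant of the form $C\,LK\,C_h^L$.

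**Theorem 1.** *Under Assumptions 1–3, the following holds with probability at least $1-1/N$. For all mismatched graphs, all $\mathbf H\in\mathcal H$, and all signals $\mathbf x,\mathbf x'$ with $\|\mathbf x\|_\infty\le1$,*
$$\|\boldsymbol\Phi(\mathbf H,\mathbf L',\mathbf x')-\boldsymbol\Phi(\mathbf H,\mathbf L,\mathbf x)\|_1\le C_{\mathcal H}\min\{1,\kappa\}+C_h^L\|\mathbf x'-\mathbf x\|_1.$$
*In particular, $GA(\mathbf G')\le C_{\mathcal H}\,\omega(p)$ for every $p$-deletion, and $GA(\mathbf G')\le C_{\mathcal H}\min\{1,p/\epsilon^2\}$ for every $p$-edit.*

*Proof.* See Appendix A.2. ∎

**Remark 1.** The perturbation may be chosen after seeing the sample, the signal and the trained network. The input need not be bandlimited or even continuous.

Both bounds are attained in a setting admitted by [1]. Let $f$ be any eigenfunction of $\mathcal L$ with eigenvalue $\lambda>0$, scaled so that $\max f=\|f\|_\infty=1$. Take $g=0$, the Huber loss with threshold one, and the single network $\boldsymbol\Phi=|e^{-\mathbf L}\mathbf x|$. We call this the *test problem*. Its input is bandlimited, and its filter is low-pass and integral Lipschitz.

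**Theorem 2.** *For the test problem on any $(\mathcal M,\mu)$, with probability at least $1-1/N$, the following exist for every $p\in[1/(Nk),1]$:*

1. *a $p$-deletion with $R_{\mathbf G'}-R_{\mathbf G}\ge c\,\omega(p)$;*
2. *a $p$-edit, made of insertions only, with $GA(\mathbf G')\ge c\min\{1,p/\epsilon^2\}$.*

*Proof.* See Appendix A.3. ∎

Theorems 1 and 2 determine the worst-case gap for all budgets, starting from a single edge. Under deletions, it is linear for $p\le\epsilon^d$, grows with exponent $d/(d-1)$ for $\epsilon^d\le p\le\epsilon$, and then saturates. For surfaces at the bandwidth of [1], the two transitions occur at $N^{-1/3}$ and $N^{-1/6}$, up to logarithms.

### 5.3 Limits of All Architectures

One may hope to do better with another architecture, or by cleaning the graph first. The next theorem determines how much can be gained.

**Theorem 3.**

1. *On the sphere $S^d$ with uniform measure, there is a smooth $f$ with $|f|\le1$ and the following property. For each $p\in[C/N,1]$, some rule for choosing a $p$-deletion forces*
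$$\mathbb E\,\|\hat{\mathbf y}-e^{-\mathbf L}\mathbf x\|_1\ge c\,\omega(p)$$
*for every randomized algorithm that computes $\hat{\mathbf y}$ from $(E',\mathbf x)$. The algorithm may know the manifold, $f$, $\epsilon$, $p$ and the rule.*
2. *On every $(\mathcal M,\mu)$, there is a repair map $E'\mapsto\tilde E$, independent of $p$ and of the network, with the following property. Under Assumptions 1 and 2, with probability at least $1-1/N$,*
$$\|\boldsymbol\Phi(\mathbf H,\mathbf L_{\tilde E},\mathbf x)-\boldsymbol\Phi(\mathbf H,\mathbf L,\mathbf x)\|_1\le C_{\mathcal H}\,\omega(p)$$
*for all $p$, all $p$-edits, all $\mathbf H\in\mathcal H$ and all $\|\mathbf x\|_\infty\le1$.*

*Proof.* See Appendix A.4. ∎

**Remark 2.** Against deletions, no defense improves the worst-case order of the unmodified GNN. Against insertions, the GNN breaks down at $p\asymp\epsilon^2$, whereas the optimal breakdown point is $p\asymp\epsilon$. Our repair map uses exhaustive search, so it shows what is statistically possible but is not efficient.

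### 5.4 Extension to Graph Classification

Let $\mathbf G_1,\dots,\mathbf G_m$ be sampled from $m$ manifolds, with parameters $d_j,N_j,\epsilon_j$ satisfying (1), corresponding functions $\omega_j$, and labels $y_j$. As in [1], the prediction for a graph is the average output over its nodes. The risk is the sum of the $m$ losses, and $GA$ is defined from this risk.

**Theorem 4.** *Under Assumptions 1–3, with probability at least $1-\sum_j1/N_j$, arbitrary $p_j$-deletions of the graphs $\mathbf G_j$ give $GA\le C_{\mathcal H}\sum_j\omega_j(p_j)$. If each budget allows at least one edge, a one-layer network attains this order for suitable inputs, labels, loss and deletions.*

*Proof.* See Appendix A.5. ∎

## 6 Examples

Let $\tau:\mathcal M\to\mathbb R^{\mathsf M}$ be a fixed smooth embedding, and write $J_x(\tau)-I$ for the differential of $x\mapsto\tau(x)-x$. Let $\mathbf G^\tau$ be the $\epsilon$-graph of the points $\tau(X_i)$, with each node keeping its feature and label. Assumptions 1–3 remain in force.

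### 6.1 Random Edge Removal and Uniform Deformations

The deformations and random removals of [1] cause no concentrated deletions when they are small. Theorem 1 then gives linear bounds.

**Proposition 1.** *Suppose that $\mathbf G'$ is obtained by deleting each edge independently with probability $\gamma$, or that $\mathbf G'=\mathbf G^\tau$ with $\sup_x\|J_x(\tau)-I\|_F\le\gamma$. Then $GA(\mathbf G')\le C_{\mathcal H}(\gamma+\epsilon^4)$ with probability at least $1-2/N$.*

### 6.2 Deformations with Small Mean Distortion

Linearity is lost when the Jacobian is controlled only on average.

**Proposition 2.** *Suppose that $\sup_x\|\tau(x)-x\|\le2\epsilon$ and $\int\|J_x(\tau)-I\|_F\,\mathrm d\mu\le\gamma$. Then $GA(\mathbf G^\tau)\le C_{\mathcal H}\,\omega(\gamma/\delta)$ with probability at least $1-\delta-1/N$. Conversely, for each $\gamma\in[C\epsilon^d,1]$, some such $\tau$ gives $GA(\mathbf G^\tau)\ge c\,\omega(\gamma)$ for the test problem, with probability at least $1-2/N$.*

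Both propositions are proved in Appendix A.6. With $\gamma=\epsilon\to0$, the displacement and mean distortion vanish while the gap does not.

## 7 Conclusion

We determined how far the linear mismatch bound of [1] extends to arbitrary edge perturbations. The exact cost of deletions is $\omega(p)$, and no algorithm improves on it in the worst case. Insertions cost the GNN more, but they do not raise the minimax error. It remains open whether the optimal repair can be computed in polynomial time, and whether the same law holds for graphs sparser than (1).

## A Proofs

### A.1 Preliminaries

Let $\mu_N(S)$ be the fraction of nodes in $S$. Balls $B=B(x,r)$ are geodesic, and $tB=B(x,tr)$. For a set $F$ of pairs, $F(B)$ consists of those with both ends in $B$. Define
$$\mathcal E_F(u,v)=\langle\mathbf L_Fu,v\rangle=\frac{c_d}{Nk\epsilon^2}\sum_{ij\in F}(u_i-u_j)(v_i-v_j),\qquad\mathcal E_F(u)=\mathcal E_F(u,u),$$
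$$\mathcal N_F(u)=\big(\|u\|_2^2+\mathcal E_F(u)\big)^{1/2},\qquad[u]=\|u\|_\infty+\|\mathbf Lu\|_\infty.$$
On $\mathcal M$ we have $\|x-y\|\le\operatorname{dist}(x,y)\le C\|x-y\|$. For small $\epsilon_0$, edges have geodesic length at most $3\epsilon/2$. Fix $r_0$ below one tenth of the injectivity radius, and assume $30\epsilon_0\le r_0$.

A sample is *good* if it has the following three properties.

**(G1)** For all $x$, $\mu_N(B(x,r))\le Cr^d$ when $r\ge\epsilon/4$, and $\mu_N(B(x,r))\ge cr^d$ when $\epsilon/4\le r\le r_0$.

**(G2)** For all signals $u$ and all $i,j$, $|u_i-u_j|\le C[u]\,(\operatorname{dist}(X_i,X_j)+\epsilon)$.

**(G3)** For one prescribed eigenfunction $\phi$ of $\mathcal L$, with eigenvalue $\lambda$, its restriction to the sample satisfies $\|\mathbf L\phi-\lambda\phi\|_\infty\le C\epsilon$.

Property (G1) follows from Chernoff's bound, applied to balls centered in an $\epsilon/16$-net whose radii are multiples of $\epsilon/16$. It fails with probability at most $C\epsilon^{-d-1}e^{-ck}$. By [9, Theorem 2.1], which allows the indicator kernel, (G2) fails with probability at most $C\epsilon^{-6d}e^{-cN\epsilon^{d+4}}$. By pointwise consistency [21, Theorem 3.3], (G3) fails with probability at most $CNe^{-cN\epsilon^{d+4}}$. Under (1), the sample is therefore good with probability at least $1-1/N$. We work with good samples unless stated otherwise.

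We record three consequences of (G1).

- All degrees are $\asymp k$. Hence $\mathcal E_E(u)\le C\epsilon^{-2}\|u\|_2^2$, and the edges touching a set $S$ have $\nu$-measure at most $C\mu_N(S)$.
- Adjacent nodes have at least $4\beta k$ common neighbors, for a constant $\beta>0$ that we now fix. Indeed, the ball of radius $\epsilon/4$ about their geodesic midpoint lies within distance $\epsilon$ of both.
- For $\epsilon\le r\le r_0$, the set $\partial B$ of edges leaving $B=B(x,r)$ satisfies
$$\nu(\partial B)\le C\epsilon r^{d-1}.\tag{2}$$
Their endpoints lie within $3\epsilon/2$ of a geodesic sphere, which is covered by $C(r/\epsilon)^{d-1}$ balls of radius $\epsilon$.

Inserted edges are longer than $\epsilon$. Thus (G2) gives
$$\mathcal E_F(u)\le C\nu(F)[u]^2\quad(F\subset E),\qquad\mathcal E_A(u)\le C\Lambda(A)[u]^2.\tag{3}$$

### A.2 Proof of Theorem 1

We first prove the extension lemma (Lemma 3). We then use it to control the perturbation of the resolvent, and finally pass to filters and networks.

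**Lemma 1.** *For $B=B(x,r)$ with $\epsilon\le r\le r_0$, and every signal $\varphi$,*
$$\min_t\frac1N\sum_{X_i\in B}|\varphi_i-t|\le\frac{Cr}{\epsilon Nk}\sum_{ij\in E(3B)}|\varphi_i-\varphi_j|.$$

*Proof.* For $y\in\mathcal M$, the nodes in $B(y,\epsilon/2)$ form a clique $V_y$ of size $\asymp k$. Put $W(y)=k^{-2}\sum_{i,j\in V_y}|\varphi_i-\varphi_j|$.

Normalize the functions $(\frac12-\operatorname{dist}(y,X_j)/\epsilon)_+$ to a partition of unity $\theta_j(y)$. By (G1), $\theta_j\le C/k$ and $|\nabla\theta_j|\le C/(k\epsilon)$. Since $\sum_j\nabla\theta_j=0$, the Lipschitz function $P=\sum_j\theta_j\varphi_j$ satisfies, almost everywhere,
$$|\nabla P(y)|\le CW(y)/\epsilon,\qquad\frac1k\sum_{i\in V_y}|\varphi_i-P(y)|\le CW(y).$$
The Euclidean Poincaré inequality in normal coordinates gives a number $t$ with $\int_{2B}|P-t|\le Cr\int_{2B}|\nabla P|$. Each node of $B$ belongs to $V_y$ for a set of $y\in2B$ of volume at least $c\epsilon^d$. Therefore
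$$\frac1N\sum_{X_i\in B}|\varphi_i-t|\le C\int_{2B}(W+|P-t|)\le\frac{Cr}\epsilon\int_{2B}W.$$
Only edges of $E(3B)$ contribute to the last integral, each on a set of volume at most $C\epsilon^d$. Finally, $\epsilon^d/k^2=1/(Nk)$. ∎

**Lemma 2.** *For each sufficiently small $b>0$, there are $\eta,C_b>0$ with the following property. Let $D\subset E$ and $F=E\setminus D$. Let $B$ have radius $r\in[\epsilon,r_0]$, and suppose that*
$$\nu(D(3B))\le\eta\,\epsilon r^{d-1}.\tag{4}$$
*Then for every signal $\varphi$ there is a closed interval $I$ with*
$$\mu_N(B\cap\{\varphi\notin I\})\le2br^d,\qquad|I|^2\le C_b\,r^{2-d}\,\mathcal E_{F(3B)}(\varphi).$$

*Proof.* By (G1), we may assume $4br^d\le\mu_N(B)$. Let $t_-$ be the smallest number with $\mu_N(B\cap\{\varphi\le t_-\})\ge br^d$. Let $t_+$ be the largest number with $\mu_N(B\cap\{\varphi\ge t_+\})\ge br^d$. Then $t_-\le t_+$, and $I=[t_-,t_+]$ has the first property.

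For $t_-<t<t_+$, apply Lemma 1 to the indicator of $\{\varphi>t\}$. The left side is at least $br^d$. So the edges of $E(3B)$ that cross level $t$ have measure at least $cb\,\epsilon r^{d-1}$. Set $\eta=cb/2$. By (4), crossing edges of measure at least $\eta\epsilon r^{d-1}$ belong to $F$. Integration in $t$ and the Cauchy–Schwarz inequality give
$$\eta\epsilon r^{d-1}|I|\le\frac1{Nk}\sum_{ij\in F(3B)}|\varphi_i-\varphi_j|\le C\epsilon r^{d/2}\,\mathcal E_{F(3B)}(\varphi)^{1/2},$$
because $\nu(E(3B))\le Cr^d$. ∎

**Lemma 3** (Extension). *Let $D\subset E$ and $F=E\setminus D$. There is a set $\Omega$ of nodes with $\mu_N(\Omega)\le C\omega(\nu(D))$ such that every signal $\varphi$ admits a signal $\psi$ with*
$$\psi=\varphi\ \text{ outside }\Omega,\qquad\mathcal N_E(\psi)\le C\,\mathcal N_F(\varphi).$$

*Proof.* Fix $b$ as required in Step 3, and take $\eta$ from Lemma 2. Call a ball of radius at least $\epsilon$ *damaged* if it violates (4). Choose $c_1>0$ so that, whenever $\nu(D)\le c_1\epsilon$, damaged balls have radius at most $r_0/2$. If $\nu(D)>c_1\epsilon$, let $\Omega$ contain all nodes and take $\psi=0$. Assume from now on that $\nu(D)\le c_1\epsilon$.

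*Step 1: the set $\Omega$.* Define
$$r(y)=\max\Big\{30\epsilon,\ \sup_{B(x,s)\text{ damaged}}\big(2s-\tfrac1{15}\operatorname{dist}(x,y)\big)\Big\}.$$
This function is $\frac1{15}$-Lipschitz and at most $r_0$. The ball $B(y,r(y))$ is never damaged, since otherwise $r(y)\ge2r(y)$.

The set $U=\{r>30\epsilon\}$ is covered by the balls $30B$ with $B$ damaged. Vitali's covering lemma gives damaged balls $B^{(j)}$, of radii $s_j$, such that the $30B^{(j)}$ are disjoint and the $150B^{(j)}$ cover $U$. Disjointness gives $\sum_js_j^{d-1}\le\nu(D)/(\eta\epsilon)$. Hence
$$\mu_N(U)\le C\sum_js_j^d\le C\Big(\sum_js_j^{d-1}\Big)^{\frac d{d-1}}\le C\Big(\frac{\nu(D)}\epsilon\Big)^{\frac d{d-1}}.$$
Let $\Omega$ consist of the nodes in $U$ and the nodes that lose more than half of their edges. The latter have mass at most $C\nu(D)$, so $\mu_N(\Omega)\le C\omega(\nu(D))$.

*Step 2: a covering.* By Vitali's lemma again, choose balls $B_a=B(y_a,r_a)$, with $r_a=r(y_a)$, such that the $\frac1{50}B_a$ are disjoint and the $\frac1{10}B_a$ cover $\mathcal M$. On $3B_a$ we have $|r-r_a|\le r_a/5$. By volume comparison, the balls $3B_a$ therefore have bounded overlap.

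Normalize the functions $(2-10\operatorname{dist}(\cdot,y_a)/r_a)_+$ to a partition of unity $\chi_a$. Each $\chi_a$ vanishes outside $\frac15B_a$ and is $C/r_a$-Lipschitz. The constants in this step do not depend on $b$.

*Step 3: local intervals.* Let $I_a$ be the interval given by Lemma 2 for $B_a$ and $\varphi$. For a node $i$, put $\mathcal I(i)=\{a:X_i\in\frac14B_a\}$. This set is nonempty and has bounded size. For $a\in\mathcal I(i)$, the ball $B(X_i,r(X_i)/2)$ lies in $B_a$.

Consequently, all nodes of $B(X_i,r(X_i)/2)$, except a set of mass at most $Cb\,r(X_i)^d$, have their value in $\bigcap_{a\in\mathcal I(i)}I_a$. Here $C$ is independent of $b$. By (G1), we can choose $b$ so small that:

- this intersection is always nonempty;
- if $r(X_i)=30\epsilon$, it contains the values at three quarters or more of the neighbors of $i$.

Thus $I^i=\bigcup_{a\in\mathcal I(i)}I_a$ is an interval. Lemma 2 and bounded overlap give
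$$\frac1N\sum_i\frac{|I^i|^2}{r(X_i)^2}\le C\sum_ar_a^{d-2}|I_a|^2\le C\,\mathcal E_F(\varphi).\tag{5}$$

*Step 4: a smoothed signal.* Let $m_a$ be the point of $I_a$ closest to zero, and set $\bar\varphi_i=\sum_a\chi_a(X_i)m_a\in I^i$. At least half of the nodes of $B_a$ have $|\varphi|\ge|m_a|$. Therefore
$$\|\bar\varphi\|_2^2\le\sum_am_a^2\,\mu_N(B_a)\le C\|\varphi\|_2^2.$$
Let $ij\in E$. Since $r_a\ge30\epsilon$, every $a$ with $\chi_a(X_i)\ne0$ or $\chi_a(X_j)\ne0$ belongs to $\mathcal I(i)$. Hence
$$|\bar\varphi_i-\bar\varphi_j|=\Big|\sum_a\big(\chi_a(X_i)-\chi_a(X_j)\big)(m_a-\bar\varphi_i)\Big|\le\frac{C\epsilon|I^i|}{r(X_i)}.$$
By (5), $\mathcal E_E(\bar\varphi)\le C\mathcal E_F(\varphi)$.

*Step 5: restoring the values outside $\Omega$.* Let $i\notin\Omega$. By Step 3, at least a quarter of its neighbors $j$ satisfy both $ij\in F$ and $\varphi_j\in I^i$. Averaging over them gives
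$$|\varphi_i-\bar\varphi_i|^2\le\frac Ck\sum_{j:\,ij\in F}(\varphi_i-\varphi_j)^2+2|I^i|^2.$$
Put $v=(\varphi-\bar\varphi)\mathbf 1_{\Omega^c}$. Since $r(X_i)=30\epsilon$ outside $\Omega$, summing and using (5) gives $\epsilon^{-2}\|v\|_2^2\le C\mathcal E_F(\varphi)$. It follows that $\mathcal N_E(v)^2\le C\mathcal E_F(\varphi)$. Take $\psi=\bar\varphi+v$. ∎

We return to a general mismatched graph, and write $\mathbf V=\mathbf L'-\mathbf L=\mathbf L_A-\mathbf L_D$.

**Lemma 4.** *Every signal $u$ satisfies $\|(I+\mathbf L')^{-1/2}\mathbf Vu\|_2\le C\sqrt\kappa\,[u]$.*

*Proof.* It suffices to show $|\langle\mathbf Vu,\varphi\rangle|\le C\sqrt\kappa$ when $[u]\le1$ and $\mathcal N_{E'}(\varphi)\le1$.

The ends of an edge $ij\in D\setminus D_*$ keep at least $2\beta k$ common neighbors $l$ in $E\setminus D$. Average the inequality
$$(\varphi_i-\varphi_j)^2\le2(\varphi_i-\varphi_l)^2+2(\varphi_l-\varphi_j)^2$$
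over these $l$, and sum over $ij$. Each surviving edge is used at most $Ck$ times. Hence $\mathcal E_{D\setminus D_*}(\varphi)\le C\mathcal E_{E\setminus D}(\varphi)\le C$. By (3) and Cauchy–Schwarz,
$$|\mathcal E_A(u,\varphi)|+|\mathcal E_{D\setminus D_*}(u,\varphi)|\le C\sqrt\kappa.$$

For $F=E\setminus D_*$, we have also shown that $\mathcal N_F(\varphi)\le C$. Apply Lemma 3 to $D_*$, and let $v=\varphi-\psi$. Then $v$ vanishes outside $\Omega$, $\mathcal N_F(v)\le C$, and
$$\mathcal E_{D_*}(u,\varphi)=\mathcal E_{D_*}(u,\psi)+\langle\mathbf Lu,v\rangle-\mathcal E_F(u,v).$$
In absolute value, the first term is at most $C\nu(D_*)^{1/2}$, by (3). The second is at most $C\mu_N(\Omega)^{1/2}$, since $|\mathbf Lu|\le1$. The third involves only edges touching $\Omega$, so (3) bounds it by $C\mu_N(\Omega)^{1/2}$. Finally, $\mu_N(\Omega)\le C\kappa$. ∎

Let $\Gamma=\{z\in\mathbb C:\operatorname{dist}(z,[0,\infty))=1\}$, oriented positively around $[0,\infty)$. For $z\in\Gamma$, put $Z=1+|z|$, $\mathbf R_z=(z-\mathbf L)^{-1}$ and $\mathbf R'_z=(z-\mathbf L')^{-1}$. Extend $\langle\cdot,\cdot\rangle$ bilinearly to complex signals. Property (G2) and Lemma 4 extend by taking real and imaginary parts.

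**Lemma 5.** *For $z\in\Gamma$, $[\mathbf R_zv]\le CZ^{d+3}\|v\|_\infty$.*

*Proof.* Assume $\|v\|_\infty\le1$, and put $u=\mathbf R_zv$ and $M=\|u\|_\infty$. We have $\|u\|_2\le1$ and $\mathbf Lu=zu-v$. It suffices to prove $M\le CZ^{d+2}$. We may assume $M\ge1$, so that $[u]\le2ZM$. Let $r=c/Z$ with $c$ small.

If $r\ge\epsilon$, then (G2) gives $|u|\ge M/2$ on a ball of radius $r$. By (G1), $M\le CZ^{d/2}$.

If $r<\epsilon$, use the equation
$$(z-w\deg i)\,u_i=v_i-w\sum_{j:\,ij\in E}u_j.$$
Since $|z-w\deg i|\ge1$, we get $M\le1+wN\|u\|_1\le C\epsilon^{-d-2}\le CZ^{d+2}$. ∎

*Proof of Theorem 1.* Two applications of the resolvent identity give
$$\langle(\mathbf R'_z-\mathbf R_z)u,v\rangle=Q_z(\mathbf R_zu,\mathbf R_zv),\qquad Q_z(u,v):=\langle\mathbf Vu,v\rangle+\langle\mathbf R'_z\mathbf Vu,\mathbf Vv\rangle.\tag{6}$$
For $s\ge0$, we have $(1+s)/|z-s|\le2Z$. Apply (3) to the first term of $Q_z$, and the spectral theorem with Lemma 4 to the second. This yields
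$$|Q_z(u,v)|\le C\kappa Z\,[u][v].\tag{7}$$

Now use $e^{-\mathbf L}=\frac1{2\pi\mathrm i}\int_\Gamma e^{-z}\mathbf R_z\,\mathrm dz$ and the same formula for $\mathbf L'$. For $\|u\|_\infty,\|v\|_\infty\le1$, Lemma 5 gives
$$|\langle(e^{-\mathbf L'}-e^{-\mathbf L})u,v\rangle|\le C\kappa\int_\Gamma|e^{-z}|Z^{2d+7}\,|\mathrm dz|\le C\kappa.$$
Both exponentials are doubly stochastic, so they contract $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Therefore
$$\Delta:=\|e^{-\mathbf L'}-e^{-\mathbf L}\|_{\infty\to1}\le C_1\min\{1,\kappa\}.\tag{8}$$

Telescoping gives $\|e^{-n\mathbf L'}-e^{-n\mathbf L}\|_{\infty\to1}\le n\Delta$. The unperturbed features in layer $l$ are bounded by $C_h^l$. Let $e_l$ be the largest $\|\cdot\|_1$ difference between corresponding features in layer $l$. Then $e_l\le C_he_{l-1}+KC_h^l\Delta$, and so
$$e_L\le C_h^L(e_0+LK\Delta).\tag{9}$$
Together with (8), this proves the first claim. The bounds on $GA$ follow from Assumption 3, $D_*\subset D$ and $\Lambda(A)\le C\nu(A)/\epsilon^2$. ∎

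### A.3 Proof of Theorem 2

The outputs lie in $[0,1]$, where the Huber loss is quadratic. Hence $2R_{\mathbf G'}=\langle\mathbf x,e^{-2\mathbf L'}\mathbf x\rangle$.

By (G3) with $\phi=f$, we have $\mathbf L\mathbf x=\lambda\mathbf x+\xi$ with $\|\xi\|_\infty\le C\epsilon$. Thus $[\mathbf x]\le C$ and
$$\mathbf R_z\mathbf x=\frac{\mathbf x+\mathbf R_z\xi}{z-\lambda}.$$
Insert this in (6) and integrate against $e^{-2z}/(2\pi\mathrm i)$. By (7) and Lemma 5, the terms containing $\xi$ contribute $O(\epsilon\kappa)$. The residue theorem evaluates the others:
$$2(R_{\mathbf G'}-R_{\mathbf G})=-2e^{-2\lambda}\langle\mathbf V\mathbf x,\mathbf x\rangle+\langle\Theta(\mathbf L')\mathbf V\mathbf x,\mathbf V\mathbf x\rangle+O(\epsilon\kappa).\tag{10}$$
Here
$$\Theta(s)=\frac{e^{-2s}-e^{-2\lambda}+2e^{-2\lambda}(s-\lambda)}{(s-\lambda)^2},$$
and Taylor's theorem gives $0<\Theta\le2$ on $[0,\infty)$. For deletions, both main terms of (10) are nonnegative.

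*Deletions.* Put $r=c_2\,\omega(p)^{1/d}$, with $c_2$ small. Since $\omega(p)\le2\max\{p,(p/\epsilon)^{d/(d-1)}\}$,
$$\min\{r^d,\epsilon r^{d-1}\}\le2c_2^{d-1}p.\tag{11}$$

Suppose first that $r\ge\epsilon$. Choose $x_0$ with $f(x_0)=1$, and let $B=B(x_0,r)$. For small $c_2$, we have $f\ge1/2$ on $B$. Delete $D=\partial B$. By (2) and (11), $\nu(D)\le p$ and $\kappa\le Cr^d$. Now $\mathbf L'\mathbf 1_B=0$, so
$$\langle\Theta(\mathbf L')\mathbf V\mathbf x,\mathbf V\mathbf x\rangle\ge\Theta(0)\frac{\langle\mathbf V\mathbf x,\mathbf 1_B\rangle^2}{\mu_N(B)}=\Theta(0)\frac{\langle\lambda\mathbf x+\xi,\mathbf 1_B\rangle^2}{\mu_N(B)}\ge cr^d.$$
This dominates the error in (10) when $\epsilon_0$ is small.

Suppose next that $r<\epsilon$. Then $p\le C\epsilon^d$, and hence $\omega(p)\le Cp$. Delete the $\lfloor pNk\rfloor$ edges with the largest values of $|\mathbf x_i-\mathbf x_j|$. By (G1) and (G3), $\mathcal E_E(\mathbf x)=\lambda\|\mathbf x\|_2^2+O(\epsilon)\ge c$. Therefore
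$$-\langle\mathbf V\mathbf x,\mathbf x\rangle=\mathcal E_D(\mathbf x)\ge\frac{|D|}{|E|}\,\mathcal E_E(\mathbf x)\ge cp.$$
Since $\kappa\le Cp$, (10) again gives the claim.

*Insertions.* The function $f$ has mean zero. By (G1), there are two sets of $n\ge cN$ nodes each, with $f\ge1/2$ on one and $f\le0$ on the other. For small $\epsilon_0$, no edge joins them.

Let $m=\lfloor\min\{p,c_3\epsilon^2\}Nk\rfloor$, so that $1\le m\le n^2$. Decompose the complete bipartite graph between the two sets into perfect matchings. Taking the matchings in order, choose a set $A$ of $m$ pairs with maximum degree at most $\lceil m/n\rceil$. By (1), $w\le C\epsilon^2$. For small $c_3$ and $\epsilon_0$, it follows that
$$\|\mathbf L_A\|_{2\to2}\le2w\lceil m/n\rceil\le C(c_3+\epsilon^2)\le\tfrac12e^{-2\lambda}.$$
The second term of (10) is then at most $2\|\mathbf L_A\mathbf x\|_2^2\le e^{-2\lambda}\mathcal E_A(\mathbf x)$. Also $\mathcal E_A(\mathbf x)\ge c\nu(A)/\epsilon^2$ and $\kappa\le C\nu(A)/\epsilon^2$. Hence
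$$R_{\mathbf G}-R_{\mathbf G'}\ge c\,\nu(A)/\epsilon^2\ge c\min\{1,p/\epsilon^2\}.\qquad∎$$

### A.4 Proof of Theorem 3

*Part 1.* We cut out two caps that look the same but require different outputs.

Let $\phi(x)=x_{d+1}$, an eigenfunction on $S^d$ with eigenvalue $\lambda>0$. Fix a small $s>0$, and put $f=\chi\phi$. Here $\chi$ is smooth with values in $[0,1]$, vanishes within distance $s$ of the two poles, and equals one beyond distance $2s$ from them.

Let $u=e^{-\mathbf L}\mathbf x$ and $v=u-e^{-\lambda}\phi$. On a good sample, Duhamel's formula and (G3) give $\|e^{-\mathbf L}\phi-e^{-\lambda}\phi\|_\infty\le C\epsilon$. Together with (G1), this gives $\|v\|_1\le C(s^d+\epsilon)$. Lemma 5 and the contour formula give $[v]\le C$. These constants do not depend on $s$.

If $|v_i|>e^{-\lambda}/4$ at some node, then (G2) and (G1) force $\|v\|_1\ge c$. This is impossible for small $s$ and $\epsilon_0$. Hence $u_i\ge e^{-\lambda}/4$ within distance $s$ of the north pole, and $u_i\le-e^{-\lambda}/4$ within distance $s$ of the south pole.

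Let $S$ be the union of the two polar caps of radius $r=c_2\,\omega(p)^{1/d}$, with $c_2\le s$ small. Define $T(x)=-x$ on $S$ and $T(x)=x$ elsewhere. This involution preserves $\mu$. So the samples $X=(X_i)$ and $TX=(TX_i)$ have the same law.

Let $\mathcal A$ be the event that both samples are good and $|\mu_N(S)-\mu(S)|\le\mu(S)/2$. This event is invariant under $T$. For $p\ge C/N$, we have $N\mu(S)\ge16$. Chebyshev's inequality then gives $\mathbb P(\mathcal A)\ge3/4-2/N\ge1/2$.

On $\mathcal A$, delete all edges leaving $S$. Otherwise delete nothing. The degree bound and (2) give $\nu(D)\le C\min\{r^d,\epsilon r^{d-1}\}$, which is at most $p$ by (11).

On $\mathcal A$, the samples $X$ and $TX$ produce the same data $(E',\mathbf x)$. Indeed, $T$ preserves distances inside each cap, no remaining edge leaves a cap, and $f=0$ on $S$. For each value of its random seed, the algorithm therefore returns the same $\hat{\mathbf y}$ on both samples. But
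$$\|\hat{\mathbf y}-u(X)\|_1+\|\hat{\mathbf y}-u(TX)\|_1\ge\|u(X)-u(TX)\|_1\ge\tfrac12e^{-\lambda}\mu_N(S)\ge c\,\omega(p).$$
The two terms on the left have the same expectation over $\mathcal A$. This proves the claim.

*Part 2.* Call an edge set $F$ on the $N$ nodes *resilient* if
$$\|e^{-\mathbf L_{F\setminus D}}-e^{-\mathbf L_F}\|_{\infty\to1}\le C_1\,\omega(\nu(D))\quad\text{for all }D\subset F.$$
This condition does not involve the positions of the nodes, and the empty set satisfies it. Let $\tilde E$ be a resilient set minimizing $|\tilde E\triangle E'|$.

On a good sample, $E$ is resilient by (8). Hence $\nu(\tilde E\triangle E)\le2p$. The set $E\cap\tilde E$ is obtained from each of $E$ and $\tilde E$ by deleting edges of measure at most $2p$. Comparing both sets with this intersection gives
$$\|e^{-\mathbf L_{\tilde E}}-e^{-\mathbf L}\|_{\infty\to1}\le2C_1\omega(2p)\le8C_1\omega(p).$$
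Now apply (9), which holds for any two graph Laplacians. ∎

### A.5 Proof of Theorem 4

The average of a signal changes by at most the $\|\cdot\|_1$ norm of its perturbation. Apply Theorem 1 to each graph and sum.

For the lower bound, take an eigenfunction input on each manifold, the filter $e^{-\mathbf L}$, and the Huber function as activation. Use the absolute loss and any labels $y_j\le0$. The loss on graph $j$ is then $|y_j|$ plus the risk of its test problem. The deletions of Theorem 2 increase each of these losses by at least $c\,\omega_j(p_j)$. ∎

### A.6 Proofs of Propositions 1 and 2

We use polar coordinates $y=\exp_x(t\theta)$ with $0<t\le C\epsilon$. The volume element is at most $C\epsilon^{d-1}\,\mathrm dt\,\mathrm d\theta$, and $\partial_t\|y-x\|\ge1/2$.

*Proof of Proposition 1.* We may assume that $\gamma$ is small. In the deformation case,
$$\big|\|\tau(x)-\tau(y)\|-\|x-y\|\big|\le\gamma\operatorname{dist}(x,y)\le C\gamma\|x-y\|.$$
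So every altered pair satisfies $\big|\|X_i-X_j\|-\epsilon\big|\le C\gamma\epsilon$. Given $X_i$, these events are independent over $j$, and each has probability at most $C\gamma\epsilon^d$.

By Chernoff's bound and (1), with probability at least $1-1/N$, every node lies in at most $C(\gamma k+\log N)\le C(\gamma+\epsilon^4)k$ altered pairs. The same count holds for independent deletions on a good sample. Hence $D_*=\emptyset$ and $\kappa\le C(\gamma+\epsilon^4)$. Apply Theorem 1. ∎

*Proof of Proposition 2.* An altered pair $x,y$ has $\|x-y\|\le5\epsilon$. Writing $y=\exp_x(t\theta)$, it satisfies
$$\big|\|x-y\|-\epsilon\big|\le W(x,\theta):=\int_0^{C\epsilon}\|J_{\exp_x(s\theta)}(\tau)-I\|_F\,\mathrm ds.$$
For fixed $(x,\theta)$, the set of such $t$ has length at most $4W(x,\theta)$. The geodesic flow preserves the Liouville measure, so $\iint W\,\mathrm d\theta\,\mathrm dx\le C\epsilon\gamma$.

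A pair is therefore altered with probability at most $C\epsilon^d\gamma$, and $\mathbb E[\nu(D)+\nu(A)]\le C\gamma$. Also $\Lambda(A)\le25\nu(A)$. Markov's inequality and Theorem 1 give the upper bound.

For the converse, take the ball $B=B(x_0,r)$ of Appendix A.3 with $p=\gamma$. The condition $\gamma\ge C\epsilon^d$ ensures $r\ge\epsilon$. Let $\mathbf n$ be a unit normal to $\mathcal M$ at $x_0$. Let $\chi$ be a smooth, radially nonincreasing cutoff that equals one on $B$ and falls to zero across a shell of $\mu$-measure at most $N^{-2}$. Set
$$\tau(x)=x+2\epsilon\,\chi(x)\,\mathbf n.$$
Near $x_0$, the manifold is a graph over its tangent plane, and $\tau$ changes only the graphing function. Thus $\tau$ is an embedding. Its displacement is at most $2\epsilon$, and its mean distortion is at most $C\epsilon r^{d-1}\le\gamma$, by (11).

With probability at least $1-1/N$, no sample point lies in the shell. Distances between nodes inside $B$, and between nodes outside $B$, are then unchanged.

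A node $x\in B$ and a node $y\notin B$ could be adjacent in $\mathbf G^\tau$ only if $\|x-y\|\le3\epsilon$. In that case $|(x-y)\cdot\mathbf n|\le C(r+\epsilon)\epsilon<\epsilon$, for small $c_2$ and $\epsilon_0$. Hence $(\tau(x)-\tau(y))\cdot\mathbf n>\epsilon$, and the two nodes are not adjacent.

Therefore $\mathbf G^\tau$ is exactly $\mathbf G$ with $\partial B$ deleted. Appendix A.3 gives $GA(\mathbf G^\tau)\ge c\,\omega(\gamma)$. ∎
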